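# STABILITY OF LOCAL MINIMIZERS OF REGULARIZED LEAST SQUARES: A SHORT PROOF OF THE DURAND–NIKOLOVA THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the objective function $\|Lx-y\|^2+\sum_i\varphi_i(G_ix)$, where $L$ is injective. Each potential $\varphi_i$ is continuous, and is $\mathcal C^m$, $m\ge2$, except at one point, where its gradient has directional limits that are Lipschitz in the direction. Durand and Nikolova proved that, for all data $y$ outside a negligible set, every local minimizer is strict and extends to a $\mathcal C^{m-1}$ function of the data. They also proved that this set has negligible closure if the gradients of the potentials grow sublinearly. We give a short, self-contained proof of both statements. It needs no sufficient optimality condition, and it replaces the recursive analysis of limiting gradients in the original proof by a single projection.

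**Key words.** regularized least squares, local minimizers, generic stability, nonsmooth regularization, Sard's theorem

## 1. Introduction

This paper is devoted to a simple proof of the stability theorem of Durand and Nikolova [4, Theorem 4.2].

In signal and image reconstruction, an object $x\in\mathbb R^p$ is often estimated from data $y\in\mathbb R^q$ by locally minimizing

$$\mathcal E(x,y):=\|Lx-y\|^2+\Phi(x), \tag{1}$$

where $L:\mathbb R^p\to\mathbb R^q$ is linear and

$$\Phi(x):=\sum_{i=1}^r\varphi_i(G_ix). \tag{2}$$

The operators $G_i:\mathbb R^p\to\mathbb R^s$ are linear, typically finite differences. Each potential $\varphi_i:\mathbb R^s\to\mathbb R$ is continuous, and is $\mathcal C^m$, $m\ge2$, away from a point $\theta_i$. No convexity is assumed. The theorem says that if $L$ is injective and the gradients $\nabla\varphi_i$ have directional limits at $\theta_i$ that are Lipschitz in the direction, then for almost all data every local minimizer moves smoothly with $y$. Under a growth condition, the exceptional data lie in a closed negligible set.

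The proof in [4] divides $\mathbb R^p$ into strata according to which equalities $G_ix=\theta_i$ hold. It shows by direct estimates that a minimizer is stable when the Hessian along its stratum is positive definite and the directional derivatives across the stratum are positive. It then measures the sets of data where these conditions fail. The hardest part concerns the closures of these sets. It is handled by a recursively constructed chain of limiting directions and a matching decomposition of the space [4, Lemmas 5.2–5.5].

We know of no other proof in this generality, but there are several related results. The use of Sard's theorem for generic optimality conditions goes back at least to Spingarn and Rockafellar [10]. Drusvyatskiy and Lewis [3] prove generic nondegeneracy for convex and lower-$\mathcal C^2$ functions. Vaiter et al. obtain smooth dependence outside a negligible transition set for the group Lasso [12], and for convex partly smooth regularizers under o-minimality and restricted positive definiteness assumptions [11]. The work closest to ours in method is that of Drusvyatskiy, Ioffe and Lewis [2], who show that the critical points of a generically tilted semi-algebraic function are locally single-valued smooth functions of the tilt. Their argument rests on semi-algebraic stratification and dimension theory, which are not available for arbitrary $\mathcal C^m$ potentials.

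Our proof has two ideas.

1. We follow *all* stationary points of the restrictions of $\mathcal E(\cdot,y)$ to the strata, whether or not they are minimizers. Where they are locally unique, a local minimizer persists by compactness alone. Moreover, the pairs $(x,y)$ near which they do not lie on one smooth graph form a closed set by definition, so no closure has to be computed.
2. If stationary points approach a smaller stratum, we take one limiting direction $u$ and project the stationarity equation so as to remove the terms whose limits $u$ does not determine. What remains has one parameter fewer than it has equations, which confines $y$ to a negligible set.

Several ingredients are borrowed. The strata, and the use of Sard's theorem on them, come from [4]. The direction $u$ and its index set correspond to the first step of the recursion [4, (49)–(50)]; the point here is that the projection makes all later steps unnecessary. Our regular pairs adapt the notion of strong regularity used in [2]. Proposition 4.3 is an identification property in the sense of [13, 7], and it parallels the exclusion of degenerate covectors in stratified Morse theory [6]. Projection of gradients onto strata is familiar from [1], and Lemma 3.1 is a form of the classical persistence of strict minimizers [8].

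## 2. Motivation and definitions

A local minimizer is *strict* if the function is larger at all other nearby points, and *isolated* if there is no other local minimizer nearby. The next two definitions are those of [4], where the two words are used interchangeably. We require both properties.

**Definition 2.1.** A map $\mathcal X:O\to\mathbb R^p$ on an open domain $O\subset\mathbb R^q$ is a *minimizer function* if $\mathcal X(y)$ is a strict and isolated local minimizer of $\mathcal E(\cdot,y)$ for each $y\in O$.

**Definition 2.2.** The set $\Omega$ consists of the $y\in\mathbb R^q$ such that every local minimizer of $\mathcal E(\cdot,y)$ equals $\mathcal X(y)$ for some $\mathcal C^{m-1}$ minimizer function $\mathcal X$ defined near $y$.

Two examples with $p=q=1$ and $L=1$ show how stability can fail.

**Example 1.** For $\Phi(x)=x^4-x^2$, the minimizer is $(y/2)^{1/3}$, so $\Omega^c=\{0\}$. At $y=0$ the second derivative vanishes at the minimizer.

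**Example 2.** For $\Phi(x)=|x|$, the minimizer is $\operatorname{sign}(y)\max\{|y|-\frac12,0\}$, so $\Omega^c=\{\pm\frac12\}$. At these data, stationary points from a half-line reach the kink.

We shall see that degeneracy and arrival from another stratum are the only obstructions, and that both are rare. Throughout we assume:

**H1.** *$L$ is injective.*

We write $\mathcal N(h)=h/\|h\|$ for $h\ne0$. *Negligible* means of Lebesgue measure zero in the space indicated. Apart from the inverse function theorem, we use three classical facts, in which $T$ is a Euclidean space of dimension $d\ge1$.

- **(N1)** The critical values of a $\mathcal C^1$ map from an open subset of a $d$-dimensional affine space into $T$ are negligible in $T$ (Sard's theorem in equal dimensions [9]).
- **(N2)** The image of a smooth $(d-1)$-dimensional submanifold of a Euclidean space under a locally Lipschitz map into $T$ is negligible in $T$ (see [5, §2.4]).
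- **(N3)** The preimage of a negligible subset of $T$ under a linear surjection $\mathbb R^q\to T$ is negligible in $\mathbb R^q$ (Fubini's theorem).

By H1, $L^T$ is onto. Hence (N3) applies to $2\Pi L^T$ whenever $\Pi$ is the orthogonal projection onto a nonzero subspace $T\subset\mathbb R^p$.

## 3. Smooth objective function

The smooth case rests on two lemmas. We state them in a form that also serves in §4. The first requires no differentiability.

**Lemma 3.1.** *Let $\mathcal E$ be continuous and let $\hat x$ be a local minimizer of $\mathcal E(\cdot,y)$. Suppose there are open sets $U\ni\hat x$, $O\ni y$ and a map $\mathcal X:O\to\mathbb R^p$ such that, for each $y'\in O$, every local minimizer of $\mathcal E(\cdot,y')$ in $U$ equals $\mathcal X(y')$. Then $\mathcal X(y)=\hat x$, and $\mathcal X$ is a minimizer function on a ball around $y$.*

*Proof.* For $y'\in O$, any local minimizer of $\mathcal E(\cdot,y')$ in $U$ is isolated. It is therefore strict, since a sufficiently close point with the same value would be another local minimizer.

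In particular $\hat x=\mathcal X(y)$ is strict. So there is a closed ball $C\subset U$ centered at $\hat x$ such that

$$\mathcal E(\hat x,y')<\min_{x\in\partial C}\mathcal E(x,y')$$

holds for $y'=y$. By continuity and compactness, it holds for all $y'$ in a ball around $y$ contained in $O$. For these $y'$, the minimum of $\mathcal E(\cdot,y')$ over $C$ is attained at an interior point. That point is a local minimizer in $U$, so it equals $\mathcal X(y')$. □

**Lemma 3.2.** *Assume H1. Let $\Pi$ be the orthogonal projection onto a subspace $T\subset\mathbb R^p$, let $D$ be a relatively open subset of a translate of $T$, and let $F:D\to T$ be $\mathcal C^{m-1}$, $m\ge2$. There is a negligible set $A\subset\mathbb R^q$ with the following property. If $(x,y)$ solves*

$$F(x)=2\Pi L^Ty \tag{3}$$

*and $y\notin A$, then there are open sets $U\ni x$, $O\ni y$ and a $\mathcal C^{m-1}$ map $\mathcal X:O\to D$ such that every solution $(x',y')\in(U\cap D)\times O$ of (3) satisfies $x'=\mathcal X(y')$.*

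*Proof.* If $T=\{0\}$, take $A=\emptyset$ and $\mathcal X$ constant. Otherwise, let $A$ be the set of $y$ for which $2\Pi L^Ty$ is a critical value of $F$. It is negligible by (N1) and (N3).

If (3) holds and $y\notin A$, the differential of $F$ at $x$ is invertible. Hence, for some open $U\ni x$, the map $F$ is a $\mathcal C^{m-1}$ diffeomorphism from $U\cap D$ onto an open set $V\subset T$. Take $O=\{y':2\Pi L^Ty'\in V\}$ and $\mathcal X(y')=(F|_{U\cap D})^{-1}(2\Pi L^Ty')$. □

The growth condition in the smooth case is:

**H2.** *$\nabla\Phi(x)=o(\|x\|)$ as $\|x\|\to\infty$.*

**Theorem 3.3** ([4, Theorem 3.3]). *Let $\mathcal E$ be given by (1), with $\Phi$ any $\mathcal C^m$ function on $\mathbb R^p$, $m\ge2$, and assume H1. Then $\Omega^c$ is negligible in $\mathbb R^q$. If H2 also holds, so is $\overline{\Omega^c}$.*

The first assertion follows from the two lemmas with $D=T=\mathbb R^p$ and $F=2L^TL+\nabla\Phi$. Both assertions are contained in Theorem 4.1 below, whose proof does not use Theorem 3.3 (see Example 3).

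## 4. Objective function with nonsmooth regularization

We return to $\Phi$ of the form (2). The hypotheses are numbered as in [4], and each is required for every $i\in\{1,\dots,r\}$.

**H3.** *$\nabla\varphi_i(z)=o(\|z\|)$ as $\|z\|\to\infty$.*

**H4.** *There is a map $g_i$ from the unit sphere of $\mathbb R^s$ to $\mathbb R^s$ such that $\nabla\varphi_i(\theta_i+h_n)\to g_i(u)$ whenever $h_n\ne0$, $h_n\to0$ and $\mathcal N(h_n)\to u$.*

**H5.** *The map $g_i$ is Lipschitz.*

In [4], $g_i$ is denoted $\nabla^+\varphi_i(\theta_i)$. That paper also assumes a uniform convergence condition, H6. We do not use it; in any case it follows from H4 and H5 by compactness.

**Example 3.** If $\varphi_i(z)=\phi(\|z-\theta_i\|)$ with $\phi\in\mathcal C^m([0,\infty))$, then H4 and H5 hold with $g_i(u)=\phi'(0)u$. If $\varphi_i$ is $\mathcal C^m$ on all of $\mathbb R^s$, they hold with $g_i\equiv\nabla\varphi_i(\theta_i)$. Thus Theorem 3.3 is the case $r=1$, $s=p$, $G_1=\mathrm{Id}$, $\varphi_1=\Phi$ of the next result.

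**Theorem 4.1** ([4, Theorem 4.2]). *Let $\mathcal E$ be given by (1)–(2), where each $\varphi_i$ is continuous on $\mathbb R^s$ and $\mathcal C^m$ on $\mathbb R^s\setminus\{\theta_i\}$, $m\ge2$. Assume H1, H4 and H5. Then:*

*(i) $\Omega^c$ is negligible in $\mathbb R^q$;*

*(ii) if H3 also holds, $\overline{\Omega^c}$ is negligible in $\mathbb R^q$.*

We first set up the strata. Put $J(x):=\{i:G_ix=\theta_i\}$, and note that $J(x')\subset J(x)$ for all $x'$ near $x$. For $J\subset\{1,\dots,r\}$, define

$$\Theta_J:=\{x:J(x)=J\},\qquad T_J:=\{v\in\mathbb R^p:G_iv=0\text{ for all }i\in J\},$$

and let $\Pi_J$ be the orthogonal projection onto $T_J$. The nonempty sets $\Theta_J$, called *strata*, partition $\mathbb R^p$. Each is relatively open in a translate of $T_J$. The map

$$F_J(x):=2L^TLx+\sum_{i\notin J}G_i^T\nabla\varphi_i(G_ix)$$

is $\mathcal C^{m-1}$ on the open set $\{x:J(x)\subset J\}$. We call a pair $(x,y)$ *stationary* if

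$$\Pi_JF_J(x)=2\Pi_JL^Ty,\qquad\text{where } J=J(x). \tag{4}$$

On $x+T_J$, the terms of (2) with $i\in J$ are constant, and the others are smooth near $x$. So (4) says that the restriction of $\mathcal E(\cdot,y)$ to $x+T_J$ has zero gradient at $x$. In particular, $(x,y)$ is stationary whenever $x$ is a local minimizer of $\mathcal E(\cdot,y)$.

**Definition 4.2.** A pair $(x,y)\in\mathbb R^p\times\mathbb R^q$ is *regular* if there are open sets $U\ni x$, $O\ni y$ and a $\mathcal C^{m-1}$ map $\mathcal X$ from $O$ into a single stratum such that every stationary pair $(x',y')\in U\times O$ satisfies $x'=\mathcal X(y')$. We denote by $\Sigma$ the set of pairs that are not regular, and put

$$Z:=\{y\in\mathbb R^q:(x,y)\in\Sigma\text{ for some }x\}.$$

Three properties are immediate.

- **(a)** $\Sigma$ is closed, because the same $U$, $O$, $\mathcal X$ serve for every pair in $U\times O$.
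- **(b)** Every pair in $\Sigma$ is a limit of stationary pairs. Indeed, if $U\times O$ contains no stationary pair, any constant $\mathcal X$ will do.
- **(c)** $\Omega^c\subset Z$. Indeed, if $y\notin Z$, then Lemma 3.1 applies to every local minimizer of $\mathcal E(\cdot,y)$.

It remains to show that $Z$ is negligible, and that it is closed under H3. We use two propositions, which are proved in the appendix.

**Proposition 4.3.** *Under the hypotheses of Theorem 4.1(i), there is a negligible set $B\subset\mathbb R^q$ with the following property. If stationary pairs $(x_n,y_n)$ converge to $(x,y)$ and $y\notin B$, then $J(x_n)=J(x)$ for all large $n$.*

**Proposition 4.4.** *Under the hypotheses of Theorem 4.1(ii), if the pairs $(x_n,y_n)$ are stationary and $(y_n)$ is bounded, then $(x_n)$ is bounded.*

*Proof of Theorem 4.1.* (i) For each stratum $\Theta_J$, let $A_J$ be the negligible set given by Lemma 3.2 with $T=T_J$, $D=\Theta_J$ and $F=\Pi_JF_J$. We claim that

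$$Z\subset B\cup\bigcup_JA_J. \tag{5}$$

Suppose that $(x,y)\in\Sigma$ with $y$ outside the right-hand side, and let $J=J(x)$. By Proposition 4.3, every stationary pair $(x',y')$ close enough to $(x,y)$ has $x'\in\Theta_J$, and so solves $\Pi_JF_J(x')=2\Pi_JL^Ty'$. By (b) and continuity, $(x,y)$ solves this equation too. Since $y\notin A_J$, Lemma 3.2 places all solutions near $(x,y)$ on the graph of one $\mathcal C^{m-1}$ map into $\Theta_J$. Thus $(x,y)$ is regular, a contradiction. This proves (5), so $Z$ is negligible, and (i) follows from (c).

(ii) Let $y_n\in Z$ converge to $y$, and choose $x_n$ with $(x_n,y_n)\in\Sigma$. By (b), each $(x_n,y_n)$ is within distance $1$ of a stationary pair, so $(x_n)$ is bounded by Proposition 4.4. If $x$ is a cluster point of $(x_n)$, then $(x,y)\in\Sigma$ by (a), so $y\in Z$. Hence $Z$ is closed, and (c) gives $\overline{\Omega^c}\subset Z$. □

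**Remark 1.** The two sufficient conditions of [4, Proposition 4.3] play no part in the proof, but they can be recovered from it. Let $y\notin Z$, let $\hat x\in\Theta_J$ be a local minimizer of $\mathcal E(\cdot,y)$, and let $\mathcal X$ be the minimizer function through it given by Definition 4.2 and Lemma 3.1. It takes its values in $\Theta_J$.

Differentiating $\Pi_JF_J(\mathcal X(y'))=2\Pi_JL^Ty'$ at $y'=y$ shows that the Hessian of $\mathcal E(\cdot,y)|_{\Theta_J}$ at $\hat x$ maps onto $T_J$. Being positive semidefinite, it is positive definite.

Next, given a nonzero $v\in T_J^\perp$, choose $\eta$ with $2L^T\eta=v$. The pair $(\hat x,y+\tau\eta)$ is stationary for every $\tau$. So for a small $\tau>0$, the point $\hat x=\mathcal X(y+\tau\eta)$ is a local minimizer of $\mathcal E(\cdot,y+\tau\eta)=\mathcal E(\cdot,y)-\tau\langle v,\cdot\rangle+\text{const}$. Therefore $\mathcal E(\hat x+tv,y)-\mathcal E(\hat x,y)\ge t\tau\|v\|^2$ for small $t>0$, which is first-order growth across the stratum.

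## 5. Appendix

**Proof of Proposition 4.3.** For $I\subsetneq K\subset\{1,\dots,r\}$, put

$$S_{I,K}:=\{u\in T_I\cap T_K^\perp:\ \|u\|=1,\ G_iu\ne0\text{ for all }i\in K\setminus I\},$$

and define $\Psi_{I,K}:\Theta_K\times S_{I,K}\to T_I$ by

$$\Psi_{I,K}(x,u):=\Pi_I\Big(F_K(x)+\sum_{i\in K\setminus I}G_i^T\,g_i\big(\mathcal N(G_iu)\big)\Big).$$

We keep only the pairs $I,K$ for which the domain is nonempty. The set $S_{I,K}$ is open in the unit sphere of $T_I\cap T_K^\perp$, and $T_K\subset T_I$. So the domain is a manifold of dimension

$$\dim T_K+(\dim T_I-\dim T_K-1)=\dim T_I-1.$$

The map $\Psi_{I,K}$ is locally Lipschitz, by H5 and because $F_K$ is $\mathcal C^1$. By (N2), its image is negligible in $T_I$. By (N3), the finite union

$$B:=\bigcup_{I\subsetneq K}\big\{y\in\mathbb R^q:\ 2\Pi_IL^Ty\in\Psi_{I,K}(\Theta_K\times S_{I,K})\big\}$$

is negligible in $\mathbb R^q$.

Now let stationary pairs $(x_n,y_n)$ converge to $(x,y)$, put $K=J(x)$, and suppose that $J(x_n)\ne K$ for infinitely many $n$. We show that $y\in B$.

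Passing to a subsequence, we may assume that $J(x_n)=J$ for a fixed $J\subsetneq K$. Let $w_n$ be the orthogonal projection of $x_n-x$ onto $T_K^\perp$. Then $w_n\to0$, and

$$G_ix_n=\theta_i+G_iw_n\qquad\text{for all }i\in K.$$

Thus $G_iw_n=0$ for $i\in J$, and $G_iw_n\neq0$ for $i\in K\setminus J$. In particular $w_n\ne0$, and along a further subsequence $\mathcal N(w_n)$ converges to a unit vector $u\in T_K^\perp$. Put

$$I:=\{i\in K:G_iu=0\}.$$

Then $J\subset I$. Also $I\ne K$, because $u\notin T_K$. By construction, $u\in S_{I,K}$.

Apply $\Pi_I$ to equation (4) for $(x_n,y_n)$. We have $\Pi_I\Pi_J=\Pi_I$ because $T_I\subset T_J$. We also have $\Pi_IG_i^T=(G_i\Pi_I)^T=0$ for $i\in I$, so the terms with $i\in I\setminus J$ disappear. This leaves

$$2\Pi_IL^Ty_n=\Pi_I\Big(F_K(x_n)+\sum_{i\in K\setminus I}G_i^T\nabla\varphi_i(\theta_i+G_iw_n)\Big). \tag{6}$$

For $i\in K\setminus I$ we have $G_iu\ne0$, and hence $\mathcal N(G_iw_n)=\mathcal N(G_i\mathcal N(w_n))\to\mathcal N(G_iu)$. By H4 and the continuity of $F_K$ at $x$, letting $n\to\infty$ in (6) gives $2\Pi_IL^Ty=\Psi_{I,K}(x,u)$. Therefore $y\in B$. □

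**Proof of Proposition 4.4.** Each $\nabla\varphi_i$ is bounded on bounded subsets of $\mathbb R^s\setminus\{\theta_i\}$. Otherwise, by continuity away from $\theta_i$, there would be nonzero $h_n\to0$ with $\|\nabla\varphi_i(\theta_i+h_n)\|\to\infty$, and a subsequence along which $\mathcal N(h_n)$ converges would contradict H4. Together with H3, this gives for every $\varepsilon>0$ a constant $C_\varepsilon$ such that

$$\|\nabla\varphi_i(z)\|\le\varepsilon\|z\|+C_\varepsilon\qquad\text{for all } i \text{ and all } z\ne\theta_i. \tag{7}$$

Suppose that $(x_n)$ is unbounded. Passing to a subsequence, we may assume that $\|x_n\|\to\infty$ and that all $x_n$ lie in one stratum $\Theta_J$. By (7), $F_J(x_n)=2L^TLx_n+o(\|x_n\|)$. Since $x_n-x_1\in T_J$ and $(y_n)$ is bounded, (4) yields

$$0=\big\langle F_J(x_n)-2L^Ty_n,\ x_n-x_1\big\rangle=2\|Lx_n\|^2+o(\|x_n\|^2).$$

This is impossible, because H1 gives $\|Lx_n\|\ge c\|x_n\|$ for some $c>0$. □
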